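\documentclass{amsart}
\usepackage{amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The free inequalities of Samuels and Feige]{On the inequalities of Samuels and Feige for free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{46L54, 60E15}

\begin{document}

\begin{abstract}
Consider a convex combination $Z=\sum_{j=1}^n \mu_jX_j$ of freely independent non-negative random variables of mean $1$, with largest weight $M$.
We prove that $P(Z<1+\delta)\ge\min(\frac{\delta}{\delta+M},\frac12)$ for every $\delta>0$.
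The constant $\frac12$, which takes the place of Feige's $\frac1e$, is best possible.
We deduce this from a solution of the free version of Samuels' problem: for all weights and all $\delta>0$, the infimum of $P(Z<1+\delta)$ is given by an explicit finite-dimensional variational formula.
Both results are proved in a more general form, in which each summand has a real multiplicity of at least $1$.
\end{abstract}

\maketitle

\section{Introduction}

Fix weights $\mu_1\ge\dots\ge\mu_n>0$ with sum $1$ and a number $\delta>0$, and write $M=\mu_1$ and $T=1+\delta$.
We are interested in how small $P(Z<T)$ can be, where $Z=\sum_j\mu_jX_j$ and the $X_j$ are non-negative with mean $1$.

For classically independent $X_j$ the answer is now known.
Feige \cite{Feige} conjectured the bound
\begin{equation}\label{eq:Feige}
P(Z<T)\ge\min\left(\frac{\delta}{\delta+M},\frac1e\right),
\end{equation}
and Samuels \cite{Samuels} conjectured the exact formula
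\begin{equation}\label{eq:Samuels}
\inf P(Z<T)=\min_{1\le l\le n}\prod_{j=1}^l\left(1-\frac{\mu_j}{\delta+\mu_1+\dots+\mu_l}\right).
\end{equation}
Paulin \cite{Paulin} derived \eqref{eq:Feige} from \eqref{eq:Samuels}.
In 2026, starting from a theorem of Vlassis and Thomas \cite{VT}, Nie and Wei \cite{NW} proved \eqref{eq:Feige} for $\delta=M$, and Fu et al.\ \cite{FHW} proved it for $\delta\ge M$.
Ling \cite{Ling} then proved \eqref{eq:Samuels}, and Han and Nie \cite{HN} refined it.

Paulin's argument passes through the estimate
\[
P(Z<T)\ge\min\left(\frac{\delta}{\delta+M},\left(1-\frac MT\right)^{1/M}\right).
\]
The second term describes a sum of $1/M$ independent variables with values $0$ and $T$.
If $1/M$ is not an integer, there is no such sum.
In free probability, however, every law has a convolution power of every real order $t\ge1$ \cite{NS,BB04}, so a fractional number of summands makes sense.
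This leads us to ask what \eqref{eq:Feige} and \eqref{eq:Samuels} become for free summands with real multiplicities.

From now on we fix real numbers $t_1,\dots,t_n\ge1$, and normalize the weights by $\sum_jt_j\mu_j=1$.
We take probability measures $\nu_j$ on $[0,\infty)$ with means $\mu_j$, put
\[
\nu=\nu_1^{\boxplus t_1}\boxplus\dots\boxplus\nu_n^{\boxplus t_n},
\]
and write $P(Z<T)=\nu((-\infty,T))$.
Here $\boxplus$ is free additive convolution \cite{BV}, and no higher moments are assumed.
If all $t_j=1$, then $\nu$ is the law of $Z=\sum_j\mu_jX_j$, where the $X_j$ are free and $\mu_jX_j$ has law $\nu_j$.
For bounded $X_j$ this is the limiting eigenvalue distribution of a weighted average of large positive semidefinite matrices, conjugated by independent Haar unitaries \cite{V91}.

Markov's inequality gives only $P(Z<T)\ge\delta/T$.
The free Berry--Esseen theorem \cite{CG} gives a bound close to $\frac12$, but it needs third moments and a small Lyapunov ratio.
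We know of no earlier free analogue of \eqref{eq:Feige} or \eqref{eq:Samuels}.
Our analogue of \eqref{eq:Feige} is the following.

\begin{theorem}\label{Thm:Feige}
Let $D=\min_j\frac{\delta}{\mu_j+\delta/t_j}$. Then $P(Z<T)\ge\min(D,\frac12)$.
In particular, if $Z=\sum_j\mu_jX_j$ is a convex combination of free non-negative variables of mean $1$, then
\[
P(Z<T)\ge\min\left(\frac{\delta}{\delta+M},\frac12\right).
\]
\end{theorem}

Whenever $D\le\frac12$, the bound is attained.
For $0<\mu\le\beta$, let $B(\mu,\beta)$ be the law with mass $\mu/\beta$ at $\beta$ and the remaining mass at $0$.
Thus $B(\mu,\beta)$ is the law of a multiple of a projection, and $B(\mu,\mu)$ is a point mass.
Choose $j$ attaining the minimum in $D$, let $\beta=\mu_j+\delta/t_j$ and $\nu_j=B(\mu_j,\beta)$, and let the other laws be point masses.
By \cite{BB04}, an atom of $\sigma$ at $\beta$ of mass $p>1-1/t$ gives an atom of $\sigma^{\boxplus t}$ at $t\beta$ of mass $1-t(1-p)$.
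So $\nu$ has an atom of mass $1-D$ at $T$, and $P(Z<T)=D$.

Fractional multiplicities describe compressions.
If $p$ is a projection of trace $M$ which is free from $X$, then the law of $pXp$ in the compressed algebra, with its normalized trace, is the free convolution power of order $1/M$ of the law of $MX$ \cite{NS}.
The case $n=1$ of the theorem and of the example therefore gives a sharp comparison between median and mean.

\begin{corollary}
Let $X\ge0$ be bounded with mean $1$, and let $Z$ be its compression by a free projection of trace $M\in(0,1]$.
Then $P(Z<T)\ge\min(\frac{\delta}{MT},\frac12)$.
In particular $P(Z<\frac2{2-M})\ge\frac12$, and no smaller number than $\frac2{2-M}$ has this property for all $X$.
\end{corollary}

The analogue of \eqref{eq:Samuels} needs some notation.
For $\gamma\in(0,\pi)$ define angles $b=b(\gamma)\in(\frac\pi2,\pi)$ and $a=a(\gamma)\in(0,\frac\pi2)$ by
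\[
\cot b=\cot\gamma-\frac1\gamma,\qquad a=b-\gamma.
\]
For $\rho\ge0$ and $\theta\in(0,\pi)$ put
\begin{equation}\label{eq:Psi}
\Psi(\rho,\theta)=\sup_{\gamma:\ a(\gamma)\le\theta}\left(\theta-a-\frac{\sin^2b\,(\cot a-\cot\theta)}{1+\rho}\right).
\end{equation}
Lemma \ref{Lemma:Psi} locates this supremum by a single monotone equation.

\begin{theorem}\label{Thm:Samuels}
Let $Q$ be the infimum of $P(Z<T)$ over all laws $\nu_j$ on $[0,\infty)$ with means $\mu_j$. Then
\[
Q=1-\frac1\pi\sup\Biggl\{\theta-\sum_{j=1}^nt_j\Psi(\rho_j,\theta)\ :\ 0<\theta<\pi,\ \rho_j\ge0,\ \sum_{j=1}^nt_j\mu_j\rho_j=\delta\Biggr\}.
\]
The infimum is the same if each $\nu_j$ is required to have the form $B(\mu_j,\beta_j)$.
\end{theorem}

The weights enter this formula only through a linear constraint, which makes their effect easy to read off.

\begin{corollary}\label{Cor:weights}
Fix $\delta>0$.
\begin{enumerate}
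\item[(i)] If all $t_j=1$, then $Q$ is a Schur-concave function of the weights.
Hence among all weight vectors with largest entry $M$, it is smallest for $(M,\dots,M,1-\lfloor1/M\rfloor M)$, where a zero entry is omitted.
\item[(ii)] Let $\gamma_T\in(0,\pi)$ solve $\gamma^2/\sin^2\gamma=T$.
Then always $Q\le1-a(\gamma_T)/\pi$, and $Q$ tends to this value as $M\to0$, uniformly in $n$, the weights and the multiplicities.
\end{enumerate}
\end{corollary}

The limit in (ii) corresponds to the classical Poisson value $e^{-1/T}$.
It tends to $\frac12$ as $\delta\to0$.
Taking $\delta$ small and $M$ much smaller, we see that the constant $\frac12$ in Theorem \ref{Thm:Feige} cannot be increased, even when all $t_j=1$.

The classical reduction to two-point laws \cite{Samuels,Feige,Ling} rests on the fact that convolution is affine in each factor, and this is false for $\boxplus$.
We smooth the tail probability and compute its first variation by subordination.
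The usual supporting line argument then applies to the first variation.
The passage from the exact formula to Theorem \ref{Thm:Feige} follows Paulin's plan \cite{Paulin} of reducing a one-parameter bound to its two endpoints.

\section{Proof of the theorems}

For a probability measure $\sigma$ on $\R$ and a point $\zeta$ of the upper half-plane $\Cp$, write
\[
G_\sigma(\zeta)=\int\frac{d\sigma(x)}{\zeta-x},\qquad F_\sigma=\frac1{G_\sigma},\qquad A_\sigma(\zeta)=\int\arg(\zeta-x)\,d\sigma(x),
\]
with $\arg(\zeta-x)\in(0,\pi)$.
The function $A_\sigma/\pi$ is a smoothed upper tail: for $x\in\R$ and $s,\eta>0$ we have
\begin{equation}\label{eq:smooth}
\left(\pi-\arctan\frac\eta s\right)\sigma([x+s,\infty))\le A_\sigma(x+i\eta)\le\pi\,\sigma([x-s,\infty))+\arctan\frac\eta s.
\end{equation}
The facts that we need about $A_\nu$ and $\Psi$ are proved in the last two sections, independently of this one.
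The main one is Lemma \ref{Lemma:formula}.
It says that for $z\in\Cp$ the system
\begin{equation}\label{eq:system}
F_{\nu_j}(\omega_j)=F\quad(1\le j\le n),\qquad z-F=\sum_jt_j(\omega_j-F)
\end{equation}
has exactly one solution with $F,\omega_1,\dots,\omega_n\in\Cp$, and that
\begin{equation}\label{eq:A}
A_\nu(z)=\theta+\sum_jt_j\bigl(A_{\nu_j}(\omega_j)-\theta\bigr),\qquad\text{where }\theta=\arg F.
\end{equation}

For $\boldsymbol\rho=(\rho_1,\dots,\rho_n)\in[0,\infty)^n$ put $\Lambda(\theta,\boldsymbol\rho)=\theta-\sum_jt_j\Psi(\rho_j,\theta)$.
Since $t_j\ge1$, Lemma \ref{Lemma:bounds} gives
\begin{equation}\label{eq:crude}
\Lambda(\theta,\boldsymbol\rho)\le\min\left(\theta,\frac{\pi}{1+\max_j\rho_j}\right).
\end{equation}
Let $\cP_\mu$ be the set of laws on $[0,\infty)$ with mean at most $\mu$.
It is convex and weakly compact.
We first solve the smoothed problem.

\begin{proposition}\label{Prop:smooth}
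Let $\eta>0$ and $z=1+\delta+i\eta$.
The maximum of $A_\nu(z)$ over $\nu_j\in\cP_{\mu_j}$ equals
\[
\Gamma_\eta(\delta):=\sup\Bigl\{\Lambda(\theta,\boldsymbol\rho)\ :\ 0<\theta<\pi,\ \rho_j\ge0,\ \sum_jt_j\mu_j\rho_j=\delta-\eta\cot\theta\Bigr\},
\]
and it is attained by laws of the form $\nu_j=B(\mu_j,\beta_j)$.
\end{proposition}

\begin{proof}
By compactness and Lemma \ref{Lemma:variation}, there is a maximizer $(\nu_1,\dots,\nu_n)$.
Let $F,\omega_j$ solve \eqref{eq:system} for it, and let $\theta=\arg F$.
By the same lemma, $\nu_j$ maximizes the affine functional $\sigma\mapsto A_\sigma(\omega_j)$ on $\cP_{\mu_j}$.
So by Lemma \ref{Lemma:tangent}, either $\nu_j$ is the point mass at $\mu_j$, or $\nu_j=B(\mu_j,\beta_j)$ and $(\nu_j,\omega_j)$ is a tangent pair in the sense of Section \ref{Sec:Psi}.

Define $\rho_j$ by $\re\omega_j-\cot\theta\,\im\omega_j=\mu_j(1+\rho_j)$.
We claim that
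\begin{equation}\label{eq:each}
\rho_j\ge0\quad\text{and}\quad A_{\nu_j}(\omega_j)=\theta-\Psi(\rho_j,\theta).
\end{equation}
For a tangent pair this is Lemma \ref{Lemma:pair}.
For a point mass we have $\omega_j=F+\mu_j$, so $\rho_j=0$ and $A_{\nu_j}(\omega_j)=\theta$, while $\Psi(0,\theta)=0$.
The real-linear map $\zeta\mapsto\re\zeta-\cot\theta\,\im\zeta$ vanishes at $F$.
Applying it to the last equation of \eqref{eq:system} gives $\delta-\eta\cot\theta=\sum_jt_j\mu_j\rho_j$.
By \eqref{eq:A} and \eqref{eq:each}, the maximum is $\Lambda(\theta,\boldsymbol\rho)\le\Gamma_\eta(\delta)$.

For the reverse inequality, we first note that the supremum $\Gamma_\eta(\delta)$ is attained.
Every feasible point has $\theta\ge\theta_0:=\arg(\delta+i\eta)$, and the feasible point $(\theta_0,0)$ has value $\theta_0>0$.
As $\theta\to\pi$, the constraint forces $\max_j\rho_j\to\infty$, so the bound \eqref{eq:crude} tends to $0$.
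Hence we may restrict to a compact set, on which $\Lambda$ is continuous.

Let $(\theta,\boldsymbol\rho)$ be a maximizer, and let $J=\{j:\rho_j>0\}$.
If $J$ is empty, then $\Gamma_\eta(\delta)=\theta_0$, which is the value of $A_\nu(z)$ when each $\nu_j$ is the point mass at $\mu_j$.
Suppose that $J$ is not empty.
Keep $\rho_j=0$ for $j\notin J$; these indices contribute nothing to $\Lambda$.
By Lemma \ref{Lemma:Psi}, $\Lambda$ is continuously differentiable in the remaining variables, and the constraint has non-zero gradient.
Put $w_j=\partial_\theta\Psi(\rho_j,\theta)$ for $j\in J$, and $w_j=0$ otherwise.
There is a Lagrange multiplier $k$ such that
\begin{equation}\label{eq:Lagrange}
\partial_\rho\Psi(\rho_j,\theta)=k\mu_j\quad(j\in J),\qquad1-\sum_jt_jw_j=\frac{k\eta}{\sin^2\theta}.
\end{equation}
Lemma \ref{Lemma:Psi} gives an open set $\cU$ on which $\partial_\rho\Psi>0$, while at the other points with $\rho>0$ the gradient of $\Psi$ vanishes.
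Thus $k\ge0$.
If $k=0$, then all $w_j$ vanish, contrary to the last equation of \eqref{eq:Lagrange}.
So $k>0$, and $(\rho_j,\theta)\in\cU$ for all $j\in J$.

Let $F=k^{-1}\sin\theta\,e^{i\theta}$, so that $\im(1/F)=-k$ and $\im F=k^{-1}\sin^2\theta$.
For $j\in J$, Lemma \ref{Lemma:pair} provides a tangent pair $(\nu_j,\omega_j)$ with mean $\mu_j$ and parameters $(\rho_j,\theta)$.
By \eqref{eq:pair} and \eqref{eq:Lagrange} it satisfies \eqref{eq:each} and
\[
F_{\nu_j}(\omega_j)=F,\qquad\omega_j=\mu_j(1+\rho_j)+(1-w_j)F.
\]
For $j\notin J$ the same relations hold for the point mass at $\mu_j$ and $\omega_j=\mu_j+F$.
Finally, as $F/\im F=\cot\theta+i$,
\[
\sum_jt_j(\omega_j-F)=1+\delta-\eta\cot\theta-\left(1-\frac\eta{\im F}\right)F=z-F.
\]
We have found the solution of \eqref{eq:system} for these laws, and \eqref{eq:A} gives $A_\nu(z)=\Lambda(\theta,\boldsymbol\rho)=\Gamma_\eta(\delta)$.
\end{proof}

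\begin{proof}[Proof of Theorem \ref{Thm:Samuels}]
Let $\Gamma(\delta,\theta)$ be the maximum of $\Lambda(\theta,\boldsymbol\rho)$ subject to $\sum_jt_j\mu_j\rho_j=\delta$, and let $\Gamma(\delta)=\sup_\theta\Gamma(\delta,\theta)$.
We must show that $Q=1-\Gamma(\delta)/\pi$.
By Lemma \ref{Lemma:Psi} we have $\Psi(\delta,a(\gamma_T))=0$, so the choice $\rho_1=\dots=\rho_n=\delta$ shows that
\begin{equation}\label{eq:Poisson}
\Gamma(\delta)\ge a(\gamma_T)>0.
\end{equation}
Rescaling $\boldsymbol\rho$ and using Lemma \ref{Lemma:bounds}, we get
\[
0\le\Gamma(\delta,\theta)-\Gamma(\lambda\delta,\theta)\le\pi(\lambda-1)\sum_jt_j\qquad(\lambda\ge1).
\]
Hence $\Gamma(\delta,\theta)$ and $\Gamma(\delta)$ are continuous and non-increasing in $\delta>0$.

Next we show that $\Gamma_\eta(\delta)\to\Gamma(\delta)$ as $\eta\to0$.
For each fixed $\theta$ and small $\eta$ we have $\Gamma_\eta(\delta)\ge\Gamma(\delta-\eta\cot\theta,\theta)$, so the lower limit is at least $\Gamma(\delta)$.
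In the other direction, the points with $\theta\le a(\gamma_T)$ contribute at most $\Gamma(\delta)$ to $\Gamma_\eta(\delta)$, by \eqref{eq:crude} and \eqref{eq:Poisson}.
For small $\eta$, the other points contribute at most $\Gamma(\delta-\eta\cot a(\gamma_T))$, which tends to $\Gamma(\delta)$.

Let $Q'\ge Q$ be the infimum of $P(Z<T)$ over laws of the form $B(\mu_j,\beta_j)$, and let $0<s<\delta$.
Proposition \ref{Prop:smooth} and \eqref{eq:smooth}, used at $x=T-s$ and at $x=T+s$, give
\[
\left(\pi-\arctan\frac\eta s\right)(1-Q)\le\Gamma_\eta(\delta-s),\qquad
\Gamma_\eta(\delta+s)\le\pi(1-Q')+\arctan\frac\eta s.
\]
Let $\eta\to0$ and then $s\to0$.
We obtain $\pi(1-Q)\le\Gamma(\delta)\le\pi(1-Q')$, so $Q=Q'=1-\Gamma(\delta)/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Feige}]
Let $\rho_j\ge0$ and $\sum_jt_j\mu_j\rho_j=\delta$.
If $\theta\le\frac\pi2$, then $\Lambda(\theta,\boldsymbol\rho)\le\frac\pi2$ by \eqref{eq:crude}.
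If $\theta>\frac\pi2$, then Lemma \ref{Lemma:bounds} gives
\[
\Lambda(\theta,\boldsymbol\rho)\le\theta-(2\theta-\pi)\sum_j\frac{t_j\rho_j}{1+\rho_j}.
\]
The sum is a concave function on the simplex of feasible $\boldsymbol\rho$.
At the $j$th vertex it equals $\delta/(\mu_j+\delta/t_j)$, so it is everywhere at least $D$.
The function $\theta-(2\theta-\pi)D$ is affine in $\theta$, with values $\frac\pi2$ and $\pi(1-D)$ at the endpoints of $[\frac\pi2,\pi]$.
Therefore $\Gamma(\delta)\le\pi\max(\frac12,1-D)$, and Theorem \ref{Thm:Samuels} gives $Q\ge\min(D,\frac12)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:weights}]
(i) Suppose that $(\mu'_j)$ majorizes $(\mu_j)$, both being in decreasing order.
We may pad the vectors with zeros, since $\Psi\ge0$ and $\Psi(0,\theta)=0$.
Take $\boldsymbol\rho$ with $\sum_j\mu_j\rho_j=\delta$ and rearrange it in decreasing order, which does not change $\Lambda$.
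Then $\sum_j\mu_j'\rho_j\ge\sum_j\mu_j\rho_j\ge\delta$.
Scaling $\boldsymbol\rho$ down makes it feasible for $(\mu'_j)$ and does not decrease $\Lambda$.
So $Q$ is no larger for $(\mu_j')$ than for $(\mu_j)$.
The vector in the statement majorizes every weight vector with largest entry $M$.

(ii) The inequality is \eqref{eq:Poisson}.
For the limit, fix $\theta_1\in(a(\gamma_T),\frac\pi2)$.
The non-increasing function $r$ of Section \ref{Sec:Psi} satisfies $r(\theta_1)<\delta$, and we choose $\rho_*\in(r(\theta_1),\delta)$.
By Lemma \ref{Lemma:Psi}, $\Psi(\rho_*,\cdot)$ is continuous and positive on $[\theta_1,\pi)$.
By Lemma \ref{Lemma:bounds} it stays away from $0$ near $\pi$, so it has a lower bound $c>0$.

Consider a feasible point with $\theta\ge\theta_1$ and $\Lambda(\theta,\boldsymbol\rho)>0$.
The sum of the $t_j$ with $\rho_j>\rho_*$ is at most $\pi/c$, and hence
\[
\delta-\rho_*\le\sum_{j:\ \rho_j>\rho_*}t_j\mu_j\rho_j\le\frac{\pi M}c\max_j\rho_j.
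\]
By \eqref{eq:crude}, $\Lambda(\theta,\boldsymbol\rho)\le\pi^2M/(c(\delta-\rho_*))$.
Points with $\theta<\theta_1$ have $\Lambda<\theta_1$.
So $\Gamma(\delta)\le\theta_1$ once $M$ is small in terms of $\delta$ and $\theta_1$.
\end{proof}

\section{Some lemmas on free convolution}

In this section $\nu_1,\dots,\nu_n$ are arbitrary probability measures on $\R$, $z\in\Cp$ and $\eta=\im z$.
We begin by showing that solutions of \eqref{eq:system} are stable.
This step relies on the assumption $t_j\ge1$.

\begin{lemma}\label{Lemma:stable}
Suppose that $F,\omega_j\in\Cp$ solve \eqref{eq:system} for the laws $\nu_j$, and that $\tilde F,\tilde\omega_j\in\Cp$ solve it for laws $\tilde\nu_j$, with the same $z$.
Let $\varepsilon=\max_j|F_{\tilde\nu_j}(\omega_j)-F|$.
There are $C,\varepsilon_0>0$, depending only on $z$, the $\omega_j$ and the $t_j$, such that $\varepsilon\le\varepsilon_0$ implies $\max_j|\tilde\omega_j-\omega_j|\le C\varepsilon$.
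\end{lemma}

\begin{proof}
Put $H_l(\zeta)=F_{\nu_l}(\zeta)-\zeta$ and $\tilde H_l(\zeta)=F_{\tilde\nu_l}(\zeta)-\zeta$.
These functions are analytic on $\Cp$ with non-negative imaginary part \cite{BV}.
Any such function $H$ is a real constant or maps $\Cp$ to itself, so the Schwarz--Pick lemma gives
\[
|H(\zeta)-H(\zeta')|\le\frac{|\zeta-\zeta'|}{\sqrt{\im\zeta\,\im\zeta'}}\sqrt{\im H(\zeta)\,\im H(\zeta')}.
\]
Let $e_{jl}=t_l$ for $l\ne j$ and $e_{jj}=t_j-1$, so that $e_{jl}\ge0$.
The two systems give
\[
\omega_j=z+\sum_le_{jl}H_l(\omega_l),\qquad\tilde\omega_j=z+\sum_le_{jl}\tilde H_l(\tilde\omega_l).
\]
In particular $h_j=\im\omega_j$ and $\tilde h_j=\im\tilde\omega_j$ are at least $\eta$.
With $t=\sum_lt_l$, we can write $\omega_j=z_j+\sum_le_{jl}\tilde H_l(\omega_l)$, where $|z_j-z|\le t\varepsilon$.
Assume $t\varepsilon\le\eta/2$, and let $d=\max_j|\omega_j-\tilde\omega_j|/(h_j\tilde h_j)^{1/2}$.
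By the Cauchy--Schwarz inequality,
\[
|\omega_j-\tilde\omega_j|\le t\varepsilon+d\sum_le_{jl}\sqrt{\im\tilde H_l(\omega_l)\,\im\tilde H_l(\tilde\omega_l)}\le t\varepsilon+d\sqrt{(h_j-\eta/2)\,\tilde h_j}.
\]
Hence $d\le t\varepsilon/\eta+\lambda d$, where $\lambda=\max_j(1-\eta/(2h_j))^{1/2}<1$.
So $d\le t\varepsilon/(\eta(1-\lambda))$.
For small $\varepsilon$ we have $d\le1$, and then $|h_j-\tilde h_j|\le(h_j\tilde h_j)^{1/2}$ forces $\tilde h_j\le4h_j$.
Thus $|\omega_j-\tilde\omega_j|\le2h_jd$.
\end{proof}

Formula \eqref{eq:A} is the imaginary part of an identity between logarithmic potentials.
Related formulas for the potential at real points outside the support appear in \cite{AJ,BCG}.
We include the short proof of the version that we use.

\begin{lemma}\label{Lemma:formula}
The system \eqref{eq:system} has exactly one solution in $(\Cp)^{n+1}$, and this solution satisfies \eqref{eq:A}.
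\end{lemma}

\begin{proof}
Uniqueness is the case $\varepsilon=0$ of Lemma \ref{Lemma:stable}.
For existence we use the subordination theorems for sums \cite{V93,Biane,BB07} and for powers \cite{BB04}.
They state that, for laws $\sigma,\sigma_1,\sigma_2$ on $\R$ and $t\ge1$, there are analytic maps $u,u_1,u_2\colon\Cp\to\Cp$, each asymptotic to $z$ as $z\to\infty$ non-tangentially, such that
\begin{align*}
F_{\sigma_1\boxplus\sigma_2}&=F_{\sigma_1}\circ u_1=F_{\sigma_2}\circ u_2,& u_1(z)+u_2(z)&=z+F_{\sigma_1\boxplus\sigma_2}(z),\\
F_{\sigma^{\boxplus t}}&=F_\sigma\circ u,& t\,u(z)&=z+(t-1)F_{\sigma^{\boxplus t}}(z).
\end{align*}
Composing these maps, we get a solution of \eqref{eq:system} with $F=F_\nu(z)$, in which the $\omega_j$ are analytic in $z$ and $\omega_j(iy)/(iy)\to1$ as $y\to\infty$.

For every law $\sigma$ we have $dA_\sigma=\im(G_\sigma(\zeta)\,d\zeta)$.
Since $G_{\nu_j}(\omega_j)=1/F$, the differential in $z$ of the right side of \eqref{eq:A} is
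\[
\im\frac{dF+\sum_jt_j(d\omega_j-dF)}F=\im\frac{dz}F=dA_\nu.
\]
So the two sides differ by a constant.
When $z=iy$ and $y\to\infty$, the quantities $\theta$, $A_\nu(z)$ and $A_{\nu_j}(\omega_j)$ all tend to $\frac\pi2$ by dominated convergence.
The constant is therefore $0$.
\end{proof}

The last lemma of this section shows that, to first order, $A_\nu(z)$ depends on $\nu_j$ only through $A_{\nu_j}(\omega_j)$.

\begin{lemma}\label{Lemma:variation}
The number $A_\nu(z)$ is a weakly continuous function of $(\nu_1,\dots,\nu_n)$.
If one law $\nu_j$ is replaced by $(1-\varepsilon)\nu_j+\varepsilon\sigma$, where $\sigma$ is a fixed law, then as $\varepsilon\downarrow0$ it changes by
\[
\varepsilon t_j\bigl(A_\sigma(\omega_j)-A_{\nu_j}(\omega_j)\bigr)+O(\varepsilon^2).
\]
\end{lemma}

\begin{proof}
Weak convergence of laws implies locally uniform convergence of their functions $F_\sigma$ and $A_\sigma$ on $\Cp$.
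So continuity follows from Lemma \ref{Lemma:stable} and \eqref{eq:A}.

For the given perturbation, Lemma \ref{Lemma:stable} shows that the increments $\Delta\omega_l$ are $O(\varepsilon)$, and hence so is $\Delta F$.
By Taylor's formula applied to \eqref{eq:A}, the change in $A_\nu(z)$ is
\[
\im\frac{\Delta F+\sum_lt_l(\Delta\omega_l-\Delta F)}F+\varepsilon t_j\bigl(A_\sigma(\omega_j)-A_{\nu_j}(\omega_j)\bigr)+O(\varepsilon^2).
\]
The numerator vanishes by the last equation of \eqref{eq:system}, because $z$ is fixed.
\end{proof}

\section{Some lemmas on the function \texorpdfstring{$\Psi$}{Psi}}\label{Sec:Psi}

We start with elementary properties of the angles $a$ and $b$.
Write $L=L(\gamma)=\gamma^2/\sin^2\gamma$, which increases from $1$ to $\infty$, and $\kappa(\gamma)=\gamma\,b'(\gamma)$.

\begin{lemma}\label{Lemma:angles}
On $(0,\pi)$, the function $b$ increases from $\frac\pi2$ to $\pi$ with $b'>0$, and $a$ decreases from $\frac\pi2$ to $0$ with $a'<0$. Moreover
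\begin{gather}
\sin^2b=L\sin^2a,\qquad\sin^2b\,(\cot a-\cot b)=\gamma,\qquad a+b<\pi,\label{eq:ab}\\
\gamma a'=\sin2b,\qquad\kappa=\frac{(L-1)\sin^2b}\gamma,\qquad\kappa'>0.\label{eq:kappa}
\end{gather}
\end{lemma}

\begin{proof}
Let $v=\frac1\gamma-\cot\gamma=\sum_{m\ge1}\frac{2\gamma}{m^2\pi^2-\gamma^2}$, so that $b=\frac\pi2+\arctan v$.
The series shows that $v'>0$, that $v$ runs from $0$ to $\infty$, and that $v>\gamma/3$.
We have
\[
\sin^2b=\frac1{1+v^2},\qquad\sin2b=-\frac{2v}{1+v^2},\qquad v'=\frac{L-1}{\gamma^2}=1+v^2-\frac{2v}\gamma.
\]
As $b'=v'\sin^2b$, these give the stated formula for $\kappa$, and also $\kappa=\gamma+\sin2b$.
Hence $\gamma a'=\sin2b<0$ and $0<b'<1$, and the assertions about monotonicity and limits follow.

Next, $\sin a=\sin b\,(\cos\gamma+v\sin\gamma)=\sin b\sin\gamma/\gamma$.
This gives the first identity of \eqref{eq:ab}, and the second follows from $\cot a-\cot b=\sin\gamma/(\sin a\sin b)$.
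The acute angles $a$ and $\pi-b$ satisfy $\sin a<\sin(\pi-b)$, so $a+b<\pi$.

It remains to show that $\kappa'=1+2b'\cos2b$ is positive.
If $v^2\ge\frac13$, then $\cos2b=\frac{v^2-1}{v^2+1}\ge-\frac12$, and $\kappa'\ge1-b'>0$.
If $v^2<\frac13$, then $-\sin2b>\frac32v>\frac\gamma2$, so $b'<\frac12$ and $\kappa'\ge1-2b'>0$.
\end{proof}

For $\gamma,\theta\in(0,\pi)$ put
\begin{align}
I(\gamma,\theta)&=\sin^2b\,(\cot a-\cot\theta)=\gamma-\sin^2b\,(\cot\theta-\cot b),\label{eq:I}\\
R(\gamma,\theta)&=\kappa\cdot(\cot\theta-\cot b)=(L-1)(1-I/\gamma).\label{eq:R}
\end{align}
For fixed $\theta$, the condition $a<\theta<b$ defines an interval $\gamma_\theta<\gamma<\pi$, on which $0<I<\gamma$.
Here $\gamma_\theta$ is $a^{-1}(\theta)$, $0$ or $b^{-1}(\theta)$, according as $\theta$ is less than, equal to or greater than $\frac\pi2$.
It is continuous in $\theta$.
On this interval $\kappa$ and $\cot\theta-\cot b$ are positive with positive derivatives.
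So $\partial_\gamma R>0$ there, and $R$ increases from $r(\theta)$ to $\infty$, where
\[
r(\theta)=\begin{cases}L(\gamma_\theta)-1&\text{if }\theta<\pi/2,\\0&\text{if }\theta\ge\pi/2.\end{cases}
\]
The function $r$ is continuous and non-increasing, and strictly decreasing on $(0,\frac\pi2]$.
Let $\cU=\{(\rho,\theta):\rho>r(\theta)\}$.
For $(\rho,\theta)\in\cU$, the equation $R(\gamma,\theta)=\rho$ has a unique solution $\gamma(\rho,\theta)\in(\gamma_\theta,\pi)$, which is smooth on $\cU$.
We can now evaluate $\Psi$ and its derivatives.

\begin{lemma}\label{Lemma:Psi}
The function $\Psi$ is continuous on $[0,\infty)\times(0,\pi)$, zero outside $\cU$ and positive on $\cU$.
On $\cU$ the supremum in \eqref{eq:Psi} is attained at $\gamma=\gamma(\rho,\theta)$, and with this $\gamma$,
\begin{equation}\label{eq:grad}
\partial_\rho\Psi=\frac{I}{(1+\rho)^2}>0,\qquad\partial_\theta\Psi=1-\frac{\sin^2b}{(1+\rho)\sin^2\theta}.
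\end{equation}
On $(0,\infty)\times(0,\pi)$ the function $\Psi$ is continuously differentiable, with zero gradient outside $\cU$.
\end{lemma}

\begin{proof}
Let $\Omega=\theta-a-I/(1+\rho)$ be the expression in \eqref{eq:Psi}.
We differentiate the second formula in \eqref{eq:I}, using $1=b'-a'$ and $\sin2b=\gamma a'$:
\begin{align*}
\partial_\gamma I&=1+b'(\cos2b-\sin2b\cot\theta)\\
&=-a'-b'\sin2b\,(\cot\theta-\cot b)=-a'(1+R).
\end{align*}
Thus $\partial_\gamma\Omega=-a'(\rho-R)/(1+\rho)$ has the sign of $\rho-R$.
Values $\gamma<\gamma_\theta$ are admissible in \eqref{eq:Psi} only if $\theta>\frac\pi2$.
For them $R<0$, so $\Omega$ is increasing there, and they can be ignored.

On $\cU$ the supremum is therefore attained at $\gamma(\rho,\theta)$.
Since $\partial_\gamma\Omega=0$ at that point, \eqref{eq:grad} follows by differentiating $\Omega$ with $\gamma$ held fixed.
Outside $\cU$ the supremum is the limit of $\Omega$ as $\gamma\downarrow\gamma_\theta$, and this limit is $0$.
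Indeed, if $\theta\le\frac\pi2$, then $a\to\theta$ and $I\to0$.
If $\theta>\frac\pi2$, then $\rho=0$, $b\to\theta$ and $I\to\gamma_\theta$.

Now let $(\rho,\theta)\in\cU$ tend to a boundary point $(r(\theta_*),\theta_*)$, with $0<\theta_*<\pi$.
We have $\gamma(\rho,\theta)>\gamma_\theta\to\gamma_{\theta_*}$.
Each fixed $\gamma'>\gamma_{\theta_*}$ eventually satisfies $R(\gamma',\theta)>\rho$, and so exceeds $\gamma(\rho,\theta)$.
Hence $\gamma(\rho,\theta)\to\gamma_{\theta_*}$, and the limits just computed give $\Psi(\rho,\theta)\to0$.
So $\Psi$ is continuous, and \eqref{eq:grad} shows that it is positive on $\cU$.

If moreover $r(\theta_*)>0$, then $\theta_*=a(\gamma_{\theta_*})$, $I\to0$ and $1+\rho\to L(\gamma_{\theta_*})$.
By \eqref{eq:ab}, both derivatives in \eqref{eq:grad} tend to $0$.
As $\Psi$ is continuous and vanishes outside $\cU$, the mean value theorem shows that it is differentiable at this boundary point, with gradient $0$.
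This proves the last assertion.
\end{proof}

The estimates for $\Psi$ used in Section 2 follow quickly.
The last lower bound below is the source of the constant $\frac12$.

\begin{lemma}\label{Lemma:bounds}
For $\rho\ge0$, $\theta\in(0,\pi)$ and $\lambda\ge1$ we have
\begin{gather*}
0\le\Psi(\lambda\rho,\theta)-\Psi(\rho,\theta)\le\pi(\lambda-1),\\
\Psi(\rho,\theta)\ge\max\left(0,\ \theta-\frac\pi{1+\rho},\ (2\theta-\pi)\frac\rho{1+\rho}\right).
\end{gather*}
\end{lemma}

\begin{proof}
Lemma \ref{Lemma:Psi} gives $\Psi\ge0$, and $0\le\partial_\rho\Psi\le\pi/(1+\rho)^2$ for $\rho>0$.
The first line follows by integration.
As $\gamma\to\pi$ we have $a\to0$, and $I\to\pi$ by \eqref{eq:I}, so $\Psi\ge\theta-\pi/(1+\rho)$.
For the last bound we may assume $\theta>\frac\pi2$.
Take $\gamma=\gamma_\theta$ in \eqref{eq:Psi}.
Then $b=\theta$ and $I=\gamma$, so $\Psi\ge\gamma\rho/(1+\rho)$.
By \eqref{eq:ab}, $\gamma=b-a>2b-\pi=2\theta-\pi$.
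\end{proof}

It remains to connect $\Psi$ with probability measures.
Let $\sigma=B(\mu,\beta)$ with $0<\mu<\beta$, and let $\omega\in\Cp$.
We call $(\sigma,\omega)$ a \emph{tangent pair} with mean $\mu$ if
\[
\arg\omega=a(\gamma)\quad\text{and}\quad\arg(\omega-\beta)=b(\gamma)\quad\text{for some }\gamma\in(0,\pi).
\]
The next lemma shows how such pairs arise, and so explains the definition of $a$ and $b$.

\begin{lemma}\label{Lemma:tangent}
Let $\omega\in\Cp$ and $\mu>0$, and suppose that $\sigma$ maximizes $A_\sigma(\omega)$ on $\cP_\mu$.
Then either $\sigma$ is the point mass at $\mu$, or $(\sigma,\omega)$ is a tangent pair with mean $\mu$.
\end{lemma}

\begin{proof}
Write $\omega=x_0+ih$ and $f(x)=\arg(\omega-x)$.
Then $f'(x)=h/|\omega-x|^2=h^{-1}\sin^2f(x)>0$.
So $f$ is strictly convex for $x\le x_0$ and strictly concave for $x\ge x_0$.
If $x_0\le0$, then Jensen's inequality shows that $\sigma$ is the point mass at $\mu$.

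Let $x_0>0$, and put $g(x)=f(x)-f(0)-xf'(x)$.
We have $g(0)=0$, $g'(x)=-xf''(x)$ and $g(x)\to\pi-f(0)>0$ as $x\to\infty$.
So $g$ has a unique positive zero $\beta$; moreover $\beta>x_0$, and $g>0$ on $(\beta,\infty)$.
Let $\ell$ be the tangent line to $f$ at $y=\max(\beta,\mu)$.
On $[x_0,\infty)$ the function $\ell-f$ is positive except at $y$.
On $[0,x_0]$ it is concave, positive at $x_0$, and equal to $g(y)\ge0$ at $0$.
Hence $\ell\ge f$ on $[0,\infty)$, with equality exactly at $y$ and, if $y=\beta$, at $0$.

As $\ell$ has positive slope, every $\sigma'\in\cP_\mu$ satisfies $A_{\sigma'}(\omega)\le\ell(\mu)$.
Equality holds exactly when $\sigma'$ has mean $\mu$ and is concentrated on the contact points.
So $\sigma$ is the point mass at $\mu$ if $\mu\ge\beta$, and $\sigma=B(\mu,\beta)$ otherwise.

In the second case let $\varphi_0=f(0)$, $\varphi_1=f(\beta)$ and $\gamma=\varphi_1-\varphi_0\in(0,\pi)$.
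Since $\beta=h(\cot\varphi_0-\cot\varphi_1)$, the equation $g(\beta)=0$ reads $\gamma=\sin\gamma\sin\varphi_1/\sin\varphi_0$.
Thus
\[
\frac{\sin\gamma}\gamma=\frac{\sin(\varphi_1-\gamma)}{\sin\varphi_1}=\cos\gamma-\sin\gamma\cot\varphi_1.
\]
This says that $\varphi_1=b(\gamma)$, and then $\varphi_0=a(\gamma)$.
\end{proof}

We define the \emph{parameters} $(\rho,\theta)$ of a tangent pair $(\sigma,\omega)$ with mean $\mu$ by
\begin{equation}\label{eq:param}
\theta=\arg F_\sigma(\omega),\qquad\re\omega-\cot\theta\,\im\omega=\mu(1+\rho).
\end{equation}
Our final lemma recovers the quantities in \eqref{eq:system} and \eqref{eq:A} from $\Psi$ and its gradient at this point.

\begin{lemma}\label{Lemma:pair}
Fix $\mu>0$. The parameters of the tangent pairs with mean $\mu$ are exactly the points of $\cU$.
If such a pair $(\sigma,\omega)$ has parameters $(\rho,\theta)$, and $k=-\im G_\sigma(\omega)$, then
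\begin{equation}\label{eq:pair}
A_\sigma(\omega)=\theta-\Psi(\rho,\theta),\qquad k\mu=\partial_\rho\Psi(\rho,\theta),\qquad\im\omega=\bigl(1-\partial_\theta\Psi(\rho,\theta)\bigr)\frac{\sin^2\theta}k.
\end{equation}
\end{lemma}

\begin{proof}
Take a tangent pair, and write $h=\im\omega$ and $p=\mu/\beta\in(0,1)$.
Then $\re\omega=h\cot a$, $\beta=h(\cot a-\cot b)$ and
\begin{equation}\label{eq:G}
h\,G_\sigma(\omega)=(1-p)\sin^2a\,(\cot a-i)+p\sin^2b\,(\cot b-i).
\end{equation}
For the moment let $\theta\in(0,\pi)$ be arbitrary, and define $\rho$ by the second equation of \eqref{eq:param}.
By \eqref{eq:ab},
\[
q:=p(1+\rho)=\frac{\cot a-\cot\theta}{\cot a-\cot b}=\frac I\gamma.
\]
The condition $\arg F_\sigma(\omega)=\theta$ means that $\re G_\sigma(\omega)=-\cot\theta\,\im G_\sigma(\omega)$.
By \eqref{eq:G} and $\sin^2b=L\sin^2a$, this is equivalent to
\begin{equation}\label{eq:balance}
(1-p)q=Lp(1-q).
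\end{equation}
This equation forces $0<q<1$, that is, $a<\theta<b$.
After division by $p$ it reads $1+\rho-q=L(1-q)$, which by \eqref{eq:R} is the same as $\rho=R(\gamma,\theta)$.
So the parameters of the pair lie in $\cU$, and $\gamma=\gamma(\rho,\theta)$.

Conversely, given $(\rho,\theta)\in\cU$, take $\gamma=\gamma(\rho,\theta)$ and
\[
h=\frac{\mu(1+\rho)}{\cot a-\cot\theta},\qquad\omega=h(\cot a+i),\qquad\beta=h(\cot a-\cot b).
\]
Then $\beta>\mu$, and the equivalence just proved shows that $(B(\mu,\beta),\omega)$ is a tangent pair with parameters $(\rho,\theta)$.

Finally, by Lemma \ref{Lemma:Psi},
\[
A_\sigma(\omega)=a+p\gamma=a+\frac I{1+\rho}=\theta-\Psi(\rho,\theta).
\]
By \eqref{eq:balance} we have $(1-p)/L+p=p/q=1/(1+\rho)$, so \eqref{eq:G} gives $k=\sin^2b/(h(1+\rho))$.
Together with \eqref{eq:grad}, this is the third identity of \eqref{eq:pair}.
It also gives the second, because $h^{-1}\sin^2b=I/(\mu(1+\rho))$.
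\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} O.~Arizmendi and S.~G.~G.~Johnston, \emph{Free probability via entropic optimal transport}, arXiv:2309.12196.

\bibitem{BB04} S.~T.~Belinschi and H.~Bercovici, \emph{Atoms and regularity for measures in a partially defined free convolution semigroup}, Math. Z. \textbf{248} (2004), 665--674.

\bibitem{BB07} S.~T.~Belinschi and H.~Bercovici, \emph{A new approach to subordination results in free probability}, J. Anal. Math. \textbf{101} (2007), 357--365.

\bibitem{BCG} D.~Belius, F.~Concetti and G.~Genovese, \emph{Variational formula for the logarithmic potential of free additive convolutions}, arXiv:2506.19064.

\bibitem{BV} H.~Bercovici and D.~Voiculescu, \emph{Free convolution of measures with unbounded support}, Indiana Univ. Math. J. \textbf{42} (1993), 733--773.

\bibitem{Biane} P.~Biane, \emph{Processes with free increments}, Math. Z. \textbf{227} (1998), 143--174.

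\bibitem{CG} G.~P.~Chistyakov and F.~G\"otze, \emph{Limit theorems in free probability theory. I}, Ann. Probab. \textbf{36} (2008), 54--90.

\bibitem{Feige} U.~Feige, \emph{On sums of independent random variables with unbounded variance and estimating the average degree in a graph}, SIAM J. Comput. \textbf{35} (2006), 964--984.

\bibitem{FHW} W.~Fu, Y.~Han, G.~Wang, J.~Yan, P.~Zhang and Z.~Zhou, \emph{Sharp small-deviation inequalities for sums of independent nonnegative random variables}, arXiv:2607.23980.

\bibitem{HN} Y.~Han and Z.~Nie, \emph{A sharp refinement of Samuels' inequality via cap moves}, arXiv:2608.22816.

\bibitem{Ling} Z.~Ling, \emph{On Samuels' conjecture}, arXiv:2608.18392.

\bibitem{NS} A.~Nica and R.~Speicher, \emph{On the multiplication of free $N$-tuples of noncommutative random variables}, Amer. J. Math. \textbf{118} (1996), 799--837.

\bibitem{NW} Z.~Nie and J.~Wei, \emph{On Feige's conjecture}, arXiv:2607.24528.

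\bibitem{Paulin} R.~Paulin, \emph{On some conjectures of Samuels and Feige}, arXiv:1703.05152.

\bibitem{Samuels} S.~M.~Samuels, \emph{On a Chebyshev-type inequality for sums of independent random variables}, Ann. Math. Statist. \textbf{37} (1966), 248--259.

\bibitem{VT} N.~Vlassis and P.~S.~Thomas, \emph{An exact distribution-free test for means of nonnegative random variables}, arXiv:2607.08415.

\bibitem{V91} D.~Voiculescu, \emph{Limit laws for random matrices and free products}, Invent. Math. \textbf{104} (1991), 201--220.

\bibitem{V93} D.~Voiculescu, \emph{The analogues of entropy and of Fisher's information measure in free probability theory. I}, Comm. Math. Phys. \textbf{155} (1993), 71--92.

\end{thebibliography}

\end{document}
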